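\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}

\title{Coverage from Level Crossings:\\ Simplifying \& Correcting the Guarantee for\\ Intermittent Quantile Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intermittent quantile tracking (IQT) calibrates prediction sets online when each label is revealed only with some probability. Existing proofs of its coverage bound first confine the threshold by an inductive lemma and then sum by parts. We give a short proof that replaces both steps with one fact: a path crosses any fixed level alternately upward and downward. The bound also needs a correction. As printed by \citet{zhao}, it concerns the realized miscoverage rate, and in that form it is false. With constant step size and constant observation probability below one, it is almost surely violated on every data sequence. With the same right-hand side, and for arbitrary data and step sizes, our argument proves the bound on every run for the importance-weighted miscoverage rate, and in expectation for the true rate. It also gives the printed inequality under the conditioning assumption that the original proof uses.
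\end{abstract}

\section{Introduction}

A robot that learns from a human expert sees the correct action only when the expert supplies it. To quantify uncertainty from such feedback, \citet{zhao} introduced intermittent quantile tracking (IQT) and built the ConformalDAgger algorithm on it. Their main theoretical result, their Proposition~1, bounds the distance between IQT's miscoverage rate and its target for arbitrary data and arbitrary positive step sizes.

The proofs we know of this bound and its relatives follow the threshold through time. They establish a range that it never leaves, and then rearrange the cumulative error into a double sum that telescopes. With intermittent labels, they also carry expectations through the recursion.

We instead fix a \emph{level} and ask when the threshold crosses it. The importance-weighted cumulative error is an integral over levels. Since crossings alternate, each level contributes at most the total variation of the inverse step size. A look at the first crossing shows which levels can contribute at all. The coverage bound is the product of this height and this width.

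Probability enters only after this deterministic bound is complete, which makes clear in what sense the guarantee holds. \textbf{The printed inequality is false as a statement about every run, so we do not prove it in that form.} Proposition~\ref{prop:main} gives the valid forms, with no loss in the constant and no restriction on the data or step sizes. Proposition~\ref{prop:realized} disproves the printed form and supplies its missing term. It is not needed for Proposition~\ref{prop:main}, whose entire proof is in Appendix~\ref{app:main}.

\section{Related Work}

\para{Online Conformal Prediction}
\citet{gibbs} proved long-run coverage for a constant step size. They observed that an iterate is pushed back whenever its prediction set is empty or full, and we use the same observation. Quantile tracking is due to \citet{pid}. The closest earlier argument, and the simplest we know for arbitrary step sizes, is that of \citet[Lemma~1 and Theorem~2]{abb}: a boundedness lemma followed by summation by parts. The form of the bound is theirs. \citet{geq} give related bounds for general online gradient descent.

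\para{Intermittent and Noisy Labels}
\citet{wang} already read the guarantee of \citet{zhao} as a statement in expectation. They prove such a statement for mirror descent with nonincreasing step sizes, again by boundedness and summation by parts. For a constant step size and observation probability, \citet{tu} distinguish realized coverage on revealed rounds from expected coverage on all rounds. \citet{xi}, for noisy labels, and \citet{qiao}, for propensity-weighted updates, control an unbiased error signal and deduce high-probability bounds of order $T^{-1/2}$. Proposition~\ref{prop:realized}(b) applies that known method to IQT. We have not seen the failure of the printed IQT bound recorded.

\para{Level Crossings}
Computing a quantity along a path by integrating over the levels it crosses is classical, as in the indicatrix formula of \citet{banach}. Alternation of crossings also underlies Doob's upcrossing inequality, and the unbiasedness of inverse-probability weights goes back to \citet{ht}. Our contribution is to derive the coverage bound from crossings, which to our knowledge has not been done.

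\section{Intermittent Coverage via Level Crossings}

\para{Setting}
Fix a target $\alpha\in(0,1)$, a score function $s:\mathcal X\times\mathcal Y\to[0,B]$, and any data sequence $(x_t,y_t)_{t\ge1}$. A threshold $q_t$ determines the prediction set $\{y:s(x_t,y)\le q_t\}$. With $s_t=s(x_t,y_t)$, the miscoverage indicator is $\err_t=\ind\{s_t>q_t\}$.

\para{Background: IQT}
Let $\obs_t\in\{0,1\}$ record whether $y_t$ is revealed, let $p_t\in(0,1]$ be the probability of this event, and let $\gamma_t>0$ be a step size. Starting from a fixed $q_1\in[0,B]$, IQT sets
\begin{equation}\label{eq:update}
q_{t+1}=q_t+\gamma_tg_t,\qquad g_t:=\frac{\obs_t}{p_t}(\err_t-\alpha).
\end{equation}
Write $w_0=0$, $w_t=1/\gamma_t$ and $\Delta_t=w_t-w_{t-1}$, and define
\[
\|\Delta_{1:T}\|_1=\sum_{t=1}^T|\Delta_t|,\qquad
N_T=\max_{1\le t\le T}\frac{\gamma_t}{p_t},\qquad
R_T=\frac{B+N_T}{T}\,\|\Delta_{1:T}\|_1 .
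\]
Proposition~1 of \citet{zhao} asserts that, for every $T\ge1$,
\begin{equation}\label{eq:printed}
\left|\frac1T\sum_{t=1}^T\err_t-\alpha\right|\le R_T .
\end{equation}

\para{Observation Model}
Let $\FF_t$ be the $\sigma$-field generated by $(x_r,y_r,p_r,\gamma_r)_{r\le t}$ and $(\obs_r)_{r<t}$. It determines $q_t$ and $\err_t$. Each label is revealed by a fresh coin toss, meaning that
\begin{equation}\label{eq:model}
\PP(\obs_t=1\mid\FF_t)=p_t .
\end{equation}
The data, the step sizes and the observation probabilities may all depend on earlier feedback.

\begin{proposition}\label{prop:main}
For any data, any positive step sizes, any $q_1\in[0,B]$ and any $T\ge1$, IQT has the following properties.
\begin{enumerate}
\item[(a)] On every run,
$\displaystyle\left|\frac1T\sum_{t=1}^T\frac{\obs_t}{p_t}(\err_t-\alpha)\right|\le R_T$.
\item[(b)] In expectation,
$\displaystyle\left|\EE\left[\frac1T\sum_{t=1}^T\err_t\right]-\alpha\right|\le\EE[R_T]$.
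\item[(c)] Suppose that $(\err_t,p_t,\gamma_t)_{t\le T}$ is measurable with respect to a $\sigma$-field $\DD$, and that $\EE[\obs_t\mid\DD]=p_t$ for all $t\le T$. Then \eqref{eq:printed} holds almost surely.
\end{enumerate}
\end{proposition}

When $\gamma_t$ and $p_t$ are deterministic, the right-hand side of (b) is exactly that of \eqref{eq:printed}. With full feedback, (a) is Theorem~2 of \citet{abb}. The hypothesis of (c) is the one used by \citet{zhao}, who condition on all the inputs and errors, treat $p_t$ and $\gamma_t$ as known, and replace each $\obs_t$ by $p_t$. Thus (c) gives their conclusion whenever that step is valid. The proof is in Appendix~\ref{app:main}.

\para{Comparison with Earlier Proofs}
The shortest alternative we know is to run the argument of \citet{abb} on each realization of \eqref{eq:update}. That argument is already short, so the saving is necessarily modest. It needs an induction to show that every iterate lies in $[-\alpha N_T,B+(1-\alpha)N_T]$. It then expands $w_t=\sum_{r\le t}\Delta_r$, exchanges a double sum, and telescopes. At a fixed level, by contrast, the threshold has only two states, above and below. The induction reduces to inspecting one step, and summation by parts reduces to putting brackets in an alternating sum. No auxiliary lemma or external result is needed.

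\section{Realized Coverage: Correcting the Printed Bound}

\para{A Seven-Round Counterexample}
Take $B=1$, $q_1=0$, $\alpha=1/2$, and $s_t=\gamma_t=1$, $p_t=1/2$ for all $t$. With probability $2^{-7}$, none of the first seven labels is revealed. The threshold then stays at $0$ and all seven sets miss. At $T=7$, inequality \eqref{eq:printed} reads $1/2\le3/7$, which is false.

The example also locates the gap in the original proof. Here $q_2=\obs_1$, so $\err_2=1-\obs_1$. Conditioning on the errors therefore reveals $\obs_1$, and its conditional mean is no longer $p_1$. The failure is not confined to rare runs or special data.

\begin{proposition}\label{prop:realized}
The following hold for any data and any $q_1\in[0,B]$.
\begin{enumerate}
\item[(a)] If $\gamma_t\equiv\gamma$ and $p_t\equiv p<1$ are constants, then almost surely \eqref{eq:printed} fails for some $T$. If moreover $\alpha=p=1/2$, then $\sqrt T\,\big(\frac1T\sum_{t\le T}\err_t-\alpha\big)$ converges in distribution to $\mathcal N(0,1/4)$.
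\item[(b)] If $p_t\ge p$ for all $t$ and a constant $p>0$, then for each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\left|\frac1T\sum_{t=1}^T\err_t-\alpha\right|\le R_T+\frac1p\sqrt{\frac{\log(2/\delta)}{2T}} .
\]
Moreover, $\frac1T\sum_{t\le T}\err_t\to\alpha$ almost surely on the event that $R_T\to0$.
\end{enumerate}
\end{proposition}

The long-run coverage claimed for IQT thus survives under the conditions of (b). By (a), the order $T^{-1/2}$ of the extra term cannot be improved in general. The proof is in Appendix~\ref{app:realized}.

\section{Conclusion}

The IQT bound is the area of a rectangle: the crossed levels lie in an interval of length $B+N_T$, and each contributes at most $\|\Delta_{1:T}\|_1$. This controls the importance-weighted error on every run, and hence the true error in expectation. The realized error includes an additional sampling fluctuation, which the printed statement omits.

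\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Fix a run. For $u\in\mathbb R$, let $c_t(u)=\ind\{u<q_{t+1}\}-\ind\{u<q_t\}$. This is $+1$ if step $t$ crosses the level $u$ upward, $-1$ if it crosses downward, and $0$ otherwise. Its integral over $u$ is $q_{t+1}-q_t=\gamma_tg_t$, so
\[
\sum_{t=1}^Tg_t=\int_{\mathbb R}A(u)\,du,\qquad A(u):=\sum_{t=1}^Tw_t\,c_t(u).
\]

\para{Height}
The crossings of $u$, at times $t_1<\dots<t_k\le T$, alternate in direction. Hence
\begin{equation}\label{eq:brackets}
\pm A(u)=(w_{t_k}-w_{t_{k-1}})+(w_{t_{k-2}}-w_{t_{k-3}})+\cdots,
\end{equation}
where the last bracket is $(w_{t_1}-w_0)$ if $k$ is odd. These are increments of $w$ over disjoint time intervals, so $|A(u)|\le\|\Delta_{1:T}\|_1$.

\para{Width}
If $A(u)\ne0$, let $t$ be the first crossing of $u$. If it is upward, then $\err_t=1$, so $q_t<s_t\le B$ and
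\[
0\le q_1\le u<q_{t+1}\le B+(1-\alpha)N_T .
\]
If it is downward, then $\err_t=0$, so $q_t\ge s_t\ge0$ and
\[
-\alpha N_T\le q_{t+1}\le u<q_1\le B .
\]
Thus $A$ vanishes outside an interval of length $B+N_T$. Multiplying width by height proves (a).

\para{Expectation}
By \eqref{eq:model}, $\EE|g_t|\le1$ and $\EE[g_t\mid\FF_t]=\err_t-\alpha$, so taking expectations in (a) proves (b). Under the hypothesis of (c), $\EE[g_t\mid\DD]=\err_t-\alpha$ and $R_T$ is $\DD$-measurable, so conditioning (a) on $\DD$ proves \eqref{eq:printed}.
\end{proof}

\subsection{Refinement: When the Step Size Is Not Monotone}

The right-hand side of \eqref{eq:brackets} is the sum of $\Delta_t$ over a subset of $\{1,\dots,T\}$. It therefore lies between $-\sum_t\Delta_t^-$ and $\sum_t\Delta_t^+$, where $\Delta_t^\pm=\max\{\pm\Delta_t,0\}$. Since $\sum_t\Delta_t^+-\sum_t\Delta_t^-=w_T>0$, Proposition~\ref{prop:main} remains true with $\|\Delta_{1:T}\|_1$ replaced by
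\[
\sum_{t=1}^T\Delta_t^+=\frac12\left(\|\Delta_{1:T}\|_1+\frac1{\gamma_T}\right).
\]
This is strictly smaller whenever the step size increases at least once by time $T$.

\section{Proof of Proposition~\ref{prop:realized}}\label{app:realized}

Part (b) uses the Hoeffding--Azuma inequality \citep[Appendix~A.1]{cbl}: if $\xi_1,\dots,\xi_T$ are martingale differences, each lying in an interval of length $c$ determined by the past, then $\PP(|\sum_t\xi_t|>x)\le2\exp(-2x^2/(Tc^2))$ for all $x>0$.

\begin{proof}
Let $\xi_t=(1-\obs_t/p_t)(\err_t-\alpha)$ and $M_T=\sum_{t\le T}\xi_t$. Each $\xi_t$ is $\FF_{t+1}$-measurable, and $\EE[\xi_t\mid\FF_t]=0$ by \eqref{eq:model}, so $M$ is a martingale. Proposition~\ref{prop:main}(a) says that
\begin{equation}\label{eq:mart}
\left|\sum_{t=1}^T(\err_t-\alpha)-M_T\right|\le TR_T .
\end{equation}

\para{Part (a)}
Here $TR_T$ equals the constant $K=B/\gamma+1/p$. Let $\tau$ be the first time $T$ at which $|M_T|>2K$. If $\tau$ is finite, \eqref{eq:mart} shows that \eqref{eq:printed} fails at time $\tau$. We have $|\xi_t|\le1/p$ and
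\[
\EE[\xi_t^2\mid\FF_t]=(1/p-1)(\err_t-\alpha)^2\ge v:=(1/p-1)\min\{\alpha,1-\alpha\}^2>0 .
\]
Since $\{\tau\ge t\}\in\FF_t$, orthogonality of martingale differences gives, for every $T$,
\[
v\,\EE[\tau\wedge T]\le\sum_{t=1}^T\EE\big[\ind\{\tau\ge t\}\,\xi_t^2\big]=\EE\big[M_{\tau\wedge T}^2\big]\le(2K+1/p)^2 .
\]
Letting $T\to\infty$ shows that $\EE[\tau]<\infty$, so $\tau$ is almost surely finite.

If $\alpha=p=1/2$, then $2\xi_t=(1-2\,\obs_t)(2\,\err_t-1)$ is a fair sign given $\FF_t$. So $2M_T$ is a simple symmetric random walk. The central limit theorem and \eqref{eq:mart} give the stated limit.

\para{Part (b)}
Given $\FF_t$, the two possible values of $\xi_t$ differ by $|\err_t-\alpha|/p_t\le1/p$. By Hoeffding--Azuma, $|M_T|\le p^{-1}\sqrt{(T/2)\log(2/\delta)}$ with probability at least $1-\delta$. Combining this with \eqref{eq:mart} proves the inequality. Taking $\delta=T^{-2}$ for $T\ge2$ and applying the Borel--Cantelli lemma gives $M_T/T\to0$ almost surely. The last claim then follows from \eqref{eq:mart}.
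\end{proof}

\end{document}
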